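\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TM}{\mathrm{TMVN}}
\newcommand{\rem}{\medskip\noindent{\bf Remark:} }

\title{A complexity dichotomy for high-precision truncated normal integrals
with Mat\'ern and powered exponential kernels on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how long it takes to compute, with error $2^{-p}$, the mean of
$\exp(-\frac12\bx^TK\bx)$ over a box in $[-1,1]^N$, where $K$ is a fixed covariance
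function sampled at $N$ points of $[0,1]$. Huang, Fang, Turkiyyah, Cao, Genton, and Keyes
gave a fast high-order algorithm for the exponential covariance function. We classify the
two standard families that contain it, for all polynomial-time computable parameters. For
Mat\'ern kernels of half-integer smoothness, time polynomial in $N$ and $p$ suffices. For
every other Mat\'ern or powered exponential kernel, the problem is \#P-hard. Except for the
Gaussian kernel, we also find the cost of the hard cases. For absolute error and
$N\le p^2$, time $2^{p^{1/2+o(1)}}$ is sufficient, and the exponent $1/2$ is optimal under
the counting exponential time hypothesis. If the parameter is rational and is not an
integer Mat\'ern smoothness, the hard cases remain \#P-hard on an equispaced grid with
limits $\pm b_j$, $\frac12\le b_j\le1$.
\end{abstract}

\section{Introduction}
In this paper, we study the high-precision evaluation of
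\begin{equation}\label{eq:phi}
\bar\phi(\ba,\bb;K)=\frac{1}{\prod_i(b_i-a_i)}\int_{a_1}^{b_1}\!\!\cdots\int_{a_N}^{b_N}
e^{-\frac12\bx^TK\bx}\,dx_N\cdots dx_1,\qquad K_{ij}=k(|z_i-z_j|).
\end{equation}
Here $k$ is a covariance function, the sites $z_i$ lie in $[0,1]$, and
$-1\le a_i<b_i\le1$. Up to the volume of the box, $\bar\phi$ is the normalizing constant
of a truncated multivariate normal (TMVN) distribution. Integrals of this kind are needed
throughout spatial and temporal statistics \cite{GB}.

Sampling methods, including those that exploit low-rank blocks \cite{Botev,CGKT,GKT},
converge algebraically, so their cost is exponential in the number $p$ of correct bits.
Deterministic recursions are available for tridiagonal and Markov structures
\cite{Craig,MHK}, and a general orthant probability satisfies a system of $2^N$
differential equations \cite{KT}. The work closest to ours is that of Huang et al.\
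\cite{Huang}. For $k(z)=e^{-z}$ they evaluate Eq.~(\ref{eq:phi}) by a hierarchical
algorithm with $O(N)$ operations at a fixed resolution, and they report about ten converged
digits. They propose an extension to other covariance models, and note that its prefactor
is exponential in the rank of the off-diagonal blocks. For most kernels these blocks have
only a low numerical rank, which grows with $p$. Similarly, when the singular values of the
blocks decay exponentially and $N$ is polynomial in $p$, the tensor-train ranks obtained by
Rohrbach et al.\ \cite{RDGS} are $2^{O(p\log p)}$. We know of no earlier lower bound for a
fixed covariance function. Classical hardness results for volumes \cite{DF} allow the
constraints to be chosen freely.

Our purpose is to find out which covariance models admit a fast high-precision algorithm of
any kind. We treat the Mat\'ern family, with smoothness $\nu>0$, and the powered
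exponential family $e^{-z^\alpha}$, $0<\alpha\le2$. The exponential model is the case
$\nu=\frac12$ or $\alpha=1$. For a fixed polynomial-time computable parameter and absolute
error $2^{-p}$, we prove the following.
\begin{itemize}
\item[(a)] If $\nu\in\{\frac12,\frac32,\ldots\}$ or $\alpha=1$, polynomial time suffices
(Theorem~\ref{thm:easy}). For every other parameter the problem is \#P-hard
(Theorem~\ref{thm:hard}).
\item[(b)] In the hard cases with $N\le p^2$, time $2^{O(\sqrt p\log^3p)}$ suffices
(Theorem~\ref{thm:upper}). Apart from the kernel $e^{-z^2}$, time $2^{o(\sqrt{p/\log p})}$
is impossible under the counting exponential time hypothesis (Theorem~\ref{thm:hard}).
\item[(c)] If $\alpha\ne1$ is rational, or $\nu$ is rational and $2\nu\notin\mathbb Z$, the
problem is \#P-hard even for $z_j=j/N$ and $-a_j=b_j\in[\frac12,1]$
(Theorem~\ref{thm:grid}). There is then only one matrix for each $N$.
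\end{itemize}
As in \cite{Huang}, the kernel in Eq.~(\ref{eq:phi}) plays the role of the precision
matrix. Theorem~\ref{thm:cov} gives the same dichotomy for the probability of $[-1,1]^N$
when the covariance matrix is $I+\mathrm{diag}(\bc)K\,\mathrm{diag}(\bc)$.

The easy half of (a) is to be expected from \cite{Huang} and from the state-space form of
half-integer Mat\'ern processes \cite{HS}. The main work is the lower bound. We show that a
branch point of $k$ at the origin makes the products $k(|s-z_i|)k(|s-z_j|)$ linearly
independent, with a quantitative bound. Gaussian weights at auxiliary sites $s$ can then
prescribe all interactions among $n$ spins, and $O(n^2\log n)$ bits of the integral suffice
to count the cuts of a graph. Interpolation is a standard tool in counting reductions
\cite{Valiant}, and our way of matching Taylor coefficients through power sums resembles
\cite{Danchenko}. The algorithm for (b) truncates Hermite expansions in canonical variables
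at each cut. It is a probabilistic counterpart of the matrix product construction for
Gaussian states in \cite{Oh}.

We proceed in the following order. Sec.~\ref{sec:def} contains the definitions.
Sec.~\ref{sec:easy} treats half-integer smoothness, and Sec.~\ref{sec:hard} treats the
remaining kernels. Sec.~\ref{sec:gen} gives the two extensions and lists the cases left
open, and Sec.~\ref{sec:end} concludes. Two calculations are placed in the Appendix.

\section{Fractional Singularities and the Spanning Property}\label{sec:def}
We always assume that $k(0)=1$, that $k(|z-z'|)$ is the covariance of a centered Gaussian
process $Y$ on $[0,1]$, and that $k$ can be evaluated at rational points to any number of
bits in polynomial time. With a polynomial-time computable parameter, this holds for
$e^{-z^\alpha}$ and for the Mat\'ern kernel
$$k(z)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,z^\nu\mathcal K_\nu(z),$$
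where $\mathcal K_\nu$ is the modified Bessel function of the second kind. The letter $C$
denotes constants that depend only on $k$ and may change from line to line.

The input of the problem $\TM(k)$ consists of $N\ge2$ distinct rational sites in $[0,1]$,
rational limits in $[-1,1]$, and an integer $p\ge1$ in unary. The output is $\bar\phi$
within $2^{-p}$. Running times count bit operations and omit a factor polynomial in the
input length. Since $e^{-N^2/2}\le\bar\phi\le1$, our lower bounds and our polynomial-time
result also hold for relative error.

Hardness refers to polynomial-time Turing reductions. The counting exponential time
hypothesis (\#ETH) states that, for some $c>0$, the satisfying assignments of a 3-CNF
formula in $n$ variables cannot be counted in time $2^{cn}$. We use two known facts.
Counting the maximum cuts of a simple graph is \#P-hard \cite{JS}. Under \#ETH, it cannot
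be done in time $2^{o(e)}$ for graphs with $e$ edges \cite[Appendix C]{Dell}.

We say that $k$ has a {\bf fractional singularity} if, as $z\downarrow0$,
\begin{equation}\label{eq:frac}
k(z)=Q(z)+\kappa\,r(z)+O(z^{\alpha+\gamma}),\qquad
r(x)=\begin{cases}|x|^\alpha,&\alpha\notin\mathbb Z,\\
|x|^\alpha\log|x|,&\alpha\in2\mathbb Z,\end{cases}
\end{equation}
where $\alpha,\gamma>0$, $\kappa\neq0$, and $Q$ is an even polynomial of degree at most
$\alpha$. Odd integers $\alpha$ are excluded. The term $\kappa r$ is known as the principal
irregular term \cite{Stein}. The kernel $e^{-z^\alpha}$ satisfies Eq.~(\ref{eq:frac}) for
$\alpha\ne1,2$. By the series for $\mathcal K_\nu$, so does the Mat\'ern kernel, with
$\alpha=2\nu$, whenever $\nu-\frac12\notin\mathbb Z$.

Next, for spin sites $z_1,\ldots,z_n$ and auxiliary sites $s_1,\ldots,s_m$, define
$L:\R^m\to\R^{n(n-1)/2}$ by
\begin{equation}\label{eq:L}
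(L\lambda)_{ij}=\sum_{a=1}^m\lambda_a\,k(|s_a-z_i|)\,k(|s_a-z_j|),\qquad i<j.
\end{equation}
We call the sites {\bf $\rho$-spanning} if $\|L^TM\|_2\ge\rho\|M\|_2$ for all
$M=(M_{ij})_{i<j}$. In that case $L^+=L^T(LL^T)^{-1}$ is a right inverse of $L$ with norm
at most $1/\rho$.

Finally, we decouple the variables by a Fourier transform, as in \cite{Huang}. Let
$g(y)=\sin y/y$, and let the $U_i$ be independent and uniform on $[-1,1]$. For any $N$
sites and any $\bc\in\mathbb C^N$, put
\begin{equation}\label{eq:Z}
Z(\bc)=\E\prod_{i=1}^Ng\big(c_iY(z_i)\big)
=\E\exp\Big(-\frac12\sum_{i,j}K_{ij}c_ic_jU_iU_j\Big).
\end{equation}
If the $c_i$ are real and $0<|c_i|\le1$, this is $\bar\phi$ with limits $\pm|c_i|$.

\rem Our reductions evaluate $Z$ at repeated sites and at $\bc\in[-1,1]^N$ with zero or
irrational entries. This is harmless. On $\R$ the function $g$ is Lipschitz and bounded by
$1$, and our kernels satisfy $\E(Y(z)-Y(z'))^2\le C|z-z'|^{1/C}$. Hence moving each site
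and each $c_i$ by at most $(2^{-p}/N)^C$ changes $Z$ by at most $2^{-p}$. One call to
$\TM(k)$, on numbers with $O(p+\log N)$ bits, therefore gives $Z$ within $2^{1-p}$.

\section{Case I: Half-integer Smoothness}\label{sec:easy}
We begin with an algorithm that will be used in both cases.

\subsection{Canonical Variables at a Cut}
Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a rational $N\times N$ matrix with
eigenvalues in $[\frac1{2N},2N]$. Fix a cut $1\le j<N$. Its canonical correlations
$\omega_1\ge\omega_2\ge\cdots$ are the singular values of
$$\Sigma_{\le j,\le j}^{-1/2}\,\Sigma_{\le j,>j}\,\Sigma_{>j,>j}^{-1/2},$$
followed by zeros. The singular vectors give independent standard normal linear forms
$\xi_1,\ldots,\xi_{N-j}$ that generate $X_{>j}$. For the indices with $\omega_l>0$, they
also give independent standard normal linear forms $\xi_l'$ in $X_{\le j}$. Conditionally
on $X_{\le j}$, the $\xi_l$ are independent with laws
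$\mathcal N(\omega_l\xi_l',1-\omega_l^2)$. Writing $\mathrm{sv}_l$ for the $l$th singular
value, we have
\begin{equation}\label{eq:omega}
\omega_l\le2N\,\mathrm{sv}_l(\Sigma_{\le j,>j}),\qquad \omega_1\le1-\frac1{4N^2}.
\end{equation}
For the second bound, note that the coefficient vectors of $\xi_1$ and $\xi_1'$ have
disjoint supports and squared lengths at least $\frac1{2N}$. Thus
$2-2\omega_1=\mathrm{Var}(\xi_1-\xi_1')\ge\frac1{2N^2}$.

\begin{proposition}\label{prop:sweep}
Let $f_i:\R\to\mathbb C$ satisfy $|f_i|\le1$, and let $\E[X_i^lf_i(X_i)]$ be computable in
time polynomial in $l$, the number of bits, and the input length. Put
$\epsilon=2^{-p}/(2N)$. Suppose we are given $S\ge1$ such that
$\omega_1\cdots\omega_{S+1}\le\epsilon$ at every cut. Then $\E\prod_if_i(X_i)$ can be
computed within $2^{-p}$ in time $(Np)^{O(S)}$.
\end{proposition}

\begin{proof}
Let $F_j=\prod_{i\le j}f_i(X_i)$ and $\psi_j=\E[F_j\mid X_{>j}]$. Then $\psi_0=1$, the
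answer is $\psi_N$, and
$$\psi_j=T_j\psi_{j-1},\qquad T_j\psi=\E[f_j(X_j)\psi\mid X_{>j}].$$
Each $T_j$ is a contraction in $L^2$.

At the cut $j$, the normalized Hermite products $H_\mu(\xi)$ form an orthonormal basis of
$L^2(X_{>j})$. Mehler's formula \cite{Janson} gives
$\E[H_\mu(\xi)\mid X_{\le j}]=\omega^\mu H_\mu(\xi')$, where
$\omega^\mu=\prod_l\omega_l^{\mu_l}$ and the right side is zero if $\omega^\mu=0$. The
coefficient of $H_\mu(\xi)$ in $\psi_j$ is therefore $\omega^\mu\,\E[F_jH_\mu(\xi')]$.

Put $D=\lceil4N^2\log(1/\epsilon)\rceil$. Let $\Pi_j$ project onto the $H_\mu(\xi)$ for
which $|\mu|\le D$ and $\mu$ has at most $S$ nonzero entries. There are at most $(ND+1)^S$
such indices. Every other index has $\omega^\mu\le\epsilon$, by Eq.~(\ref{eq:omega}) or by
the hypothesis. Bessel's inequality now gives $\|\psi_j-\Pi_j\psi_j\|\le\epsilon$. Set
$\tilde\psi_0=1$ and $\tilde\psi_j=\Pi_jT_j\tilde\psi_{j-1}$, where $\Pi_N$ is the identity
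on constants. Then
$$\|\psi_j-\tilde\psi_j\|\le\epsilon+\|\psi_{j-1}-\tilde\psi_{j-1}\|,$$
so the final error is at most $2^{-p-1}$.

It remains to compute the matrices of this recursion. An entry is the expectation of
$f_j(X_j)$ times a polynomial of degree at most $2D$ in at most $2S$ linear forms. Write
each form as a multiple of $X_j$ plus a Gaussian variable independent of $X_j$, expand, and
obtain the mixed moments of the latter variables by Wick's recursion. This takes $D^{O(S)}$
operations. The coefficient vectors of the $\xi_l$ are eigenvectors of a rational symmetric
definite pencil, and can be computed to any precision in polynomial time. Each entry is a
polynomial in these coefficients, the $\Sigma_{il}$, $1/\Sigma_{jj}$, and the given
moments. Its degree is $(Np)^{O(1)}$, and its arguments and coefficient sum are
$2^{(Np)^{O(1)}}$. The matrices have norm at most $1$. Hence $(Np)^{O(1)}$ working bits
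keep the total rounding error below $2^{-p-1}$.
\end{proof}

\subsection{Application to the Integral}
Let $\Sigma$ be a rational symmetric matrix whose entries are within
$\delta=\epsilon/(4N^2)$ of those of $K+I/N$. Its eigenvalues lie in $[\frac1{2N},2N]$.
Replacing $K$ by $\Sigma-I/N$ changes $\bar\phi$ by at most $\epsilon$. Since
$e^{-\frac12\bx^T\Sigma\bx}=\E e^{\ii\bx^TX}$, we have
\begin{equation}\label{eq:fi}
\bar\phi(\ba,\bb;\Sigma-I/N)=e^{1/2}\,\E\prod_if_i(X_i),\qquad
f_i(y)=\frac1{b_i-a_i}\int_{a_i}^{b_i}e^{\ii xy+(x^2-1)/(2N)}dx.
\end{equation}
Here $|f_i|\le1$. The required moments are one-dimensional integrals of a polynomial times
the exponential of a quadratic, and can be computed by power series. Thus
Proposition~\ref{prop:sweep} yields $\bar\phi$ within $2^{1-p}$, and we increase $p$ by
one.

\begin{theorem}\label{thm:easy}
For the Mat\'ern kernel with fixed $\nu\in\{\frac12,\frac32,\ldots\}$, $\TM(k)$ can be
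solved in polynomial time.
\end{theorem}

\begin{proof}
The kernel is $e^{-z}$ times a polynomial of degree $\nu-\frac12$. With the sites in
increasing order, each block $K_{\le j,>j}$ has rank at most $S=\nu+\frac12$. By
Eq.~(\ref{eq:omega}), $\omega_{S+1}\le2N^2\delta\le\epsilon$.
\end{proof}

\section{Case II: The Remaining Kernels}\label{sec:hard}
Every other member of the two families either has a fractional singularity or is
$e^{-z^2}$. We prove a lower bound and an upper bound.

\begin{theorem}\label{thm:hard}
If $k$ has a fractional singularity, or if $k(z)=e^{-z^2}$, then $\TM(k)$ is \#P-hard. If
$k$ has a fractional singularity and \#ETH holds, then $\TM(k)$ cannot be solved in time
$2^{o(\sqrt{p/\log p})}$, even when $N\le p^2$ and $\ba=-\bb$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For every Mat\'ern or powered exponential kernel, $\TM(k)$ can be solved deterministically
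in time $2^{O((\sqrt p+\log N)\log^3(Np))}$.
\end{theorem}

In the next three subsections, $n$ is assumed to be sufficiently large.

\subsection{Potential Theory and the Spanning Sites}
We first study the irregular term alone. Consider the expressions
\begin{equation}\label{eq:G}
G(x)=q_0(x)+\sum_{j=1}^nq_j(x)\,r(x-j)+\sum_{i<j}M_{ij}\,r(x-i)\,r(x-j),
\end{equation}
where the $q_j$ are polynomials of degree at most $d=\lfloor2\alpha\rfloor$. Let $\|G\|$ be
the largest modulus among the $M_{ij}$ and the coefficients of the $q_j$.

\begin{lemma}\label{lem:indep}
For a sufficiently large constant $C_0$, let $J=\lceil C_0n\log n\rceil$ and
$$\mathcal X=\Big\{i+\frac14+\frac l{100J}:\ 1\le i\le n,\ 0\le l\le J\Big\}.$$
Then every $G$ in Eq.~(\ref{eq:G}) satisfies $\max_{\mathcal X}|G|\ge4^{-J}\|G\|$.
\end{lemma}

\begin{proof}
Suppose that $\|G\|=1$ and $|G|<4^{-J}$ on $\mathcal X$. The constants $C$ below do not
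depend on $C_0$. Fix $i$ and put $M_{ji}=M_{ij}$. On $(i,i+1)$ we can write
$$G(x)=A(x)+r(x-i)B(x),\qquad B(x)=q_i(x)+\sum_{j\ne i}M_{ij}\,r(x-j).$$
The functions $A$ and $B$ continue analytically to $|x-i|<1$, and are bounded by $n^C$ for
$|x-i|\le\frac34$.

{\it (i) From the nodes to an interval.} The continuation of $G$ is analytic and bounded by
$n^C$ on the disc of radius $\frac15$ about $i+\frac14$. On $I=[i+0.25,i+0.26]$ it is
therefore within $n^C20^{-J}$ of its Taylor polynomial of degree $J$. The Lebesgue constant
of $J+1$ equispaced nodes is at most $2^J$. Hence $|G|\le n^C2^{-J}$ on $I$.

{\it (ii) Around the branch point.} Put $\hat G(u)=A(i+e^u)+\hat r(u)B(i+e^u)$, where
$\hat r(u)$ is $e^{\alpha u}$ in the power case and $ue^{\alpha u}$ in the logarithmic
case. This function is analytic and bounded by $n^C$ on the rectangle
$$\log\tfrac18<\operatorname{Re}u<\log\tfrac34,\qquad|\operatorname{Im}u|<4\pi.$$
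By (i), it is bounded by $n^C2^{-J}$ on the slit $[\log0.25,\log0.26]$. The two-constants
theorem \cite{Ransford} gives $|\hat G(u)|\le n^C2^{-Jw(u)}$, where $w(u)$ is the harmonic
measure of the slit in the slit rectangle. On the compact set
$\operatorname{Re}u=\log\frac12$, $|\operatorname{Im}u|\le3\pi$, we have $w\ge w_0$ for an
absolute constant $w_0>0$. Now
\begin{equation}\label{eq:mono}
\hat G(u+2\pi\ii)-\hat G(u)=\chi\,e^{\alpha u}B(i+e^u),
\end{equation}
where $\chi=e^{2\pi\ii\alpha}-1$ in the power case and $\chi=2\pi\ii$ in the logarithmic
case. As $\chi\ne0$, we obtain $|B|\le\Delta:=n^C2^{-w_0J}$ on the circle $|x-i|=\frac12$.

{\it (iii) The coefficients.} By Cauchy's estimate, the $l$th Taylor coefficient of $B$ at
$i$ has modulus at most $2^l\Delta$. For $l>d$ this coefficient equals
$$\beta_l\sum_{j\ne i}M_{ij}\,|i-j|^\alpha(i-j)^{-l}.$$
Here $\beta_l=\binom\alpha l$ in the power case, and
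$\beta_l=(-1)^{l-\alpha-1}\alpha!\,(l-\alpha-1)!/l!$ in the logarithmic case. In both cases
$|\beta_l|\ge1/(C\,l!)$. Taking $l=d+1,\ldots,d+n-1$ gives a Vandermonde system for the
numbers $M_{ij}|i-j|^\alpha(i-j)^{-d-1}$. Its nodes $1/(i-j)$ lie in $[-1,1]$ and are at
least $n^{-2}$ apart. By Lagrange's formula, the entries of its inverse are at most
$(2n^2)^n$. Thus $|M_{ij}|\le n^{Cn}\Delta$.

The formula for $B$ now bounds $q_i$ by $n^{Cn}\Delta$ on the circle. Since $d$ is fixed,
its coefficients obey a bound of the same form. This holds for every $i$, so (i) gives such
a bound for $q_0$ as well. We conclude that $1=\|G\|\le n^{Cn}2^{-w_0J}$, which is false
for large $C_0$.
\end{proof}

\begin{proposition}\label{prop:span}
If $k$ has a fractional singularity, one can construct in polynomial time $\rho$-spanning
sites with $m=O(n^2\log n)$ and $\rho=2^{-O(n\log n)}$. For $k(z)=e^{-z^2}$ the same holds
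with $\rho=2^{-O(n^3)}$. In both cases every site is $\eta y$ for an integer
$0\le y\le n^C$, with a common rational $0<\eta\le2^{-n}$.
\end{proposition}

\begin{proof}
The Gaussian kernel is treated in the Appendix. Otherwise let $\tau=2^{-C_1J}$ for a large
integer constant $C_1$. Take the spin sites $\tau i$ and the auxiliary sites $\tau x$,
$x\in\mathcal X$, so that $\eta=\tau/(100J)$. For $\frac14\le|x|\le n$,
Eq.~(\ref{eq:frac}) gives
$$k(\tau|x|)=Q_\tau(x)+\kappa\tau^\alpha\tilde r(x),\qquad|\tilde r(x)-r(x)|\le n^C\tau^\gamma.$$
Here $Q_\tau(x)=Q(\tau x)$, with $\kappa\tau^\alpha(\log\tau)x^\alpha$ added in the
logarithmic case. It is a polynomial of degree at most $\alpha$.

Expanding the products shows that the entry of $L^TM$ at the site $\tau x$ is an expression
$G(x)$ as in Eq.~(\ref{eq:G}), with $\tilde r$ in place of $r$ and
$\kappa^2\tau^{2\alpha}M_{ij}$ in place of $M_{ij}$. Replacing $\tilde r$ by $r$ changes
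its value by at most $n^C\tau^\gamma\|G\|$. This is at most $\frac124^{-J}\|G\|$ when $C_1$
is large. Lemma~\ref{lem:indep} then yields
$$\|L^TM\|_2\ge\tfrac124^{-J}\|G\|\ge\tfrac1{2n}4^{-J}\kappa^2\tau^{2\alpha}\|M\|_2.\qedhere$$
\end{proof}

\rem The exponential model escapes at Eq.~(\ref{eq:mono}), because $\chi=0$ for $\alpha=1$.
Indeed, between two consecutive spin sites, every product $e^{-|s-z_i|}e^{-|s-z_j|}$ is a
multiple of $1$, $e^{2s}$, or $e^{-2s}$. The rank of $L$ is then at most $3(n+1)$.

\subsection{Spins and Gaussian Weights from Intervals}
Our next goal is to use calls to $\TM(k)$ to evaluate
\begin{equation}\label{eq:Psi}
\Psi(\theta,\lambda)=\E\Big[\prod_{i=1}^n\cosh\big(\theta Y(z_i)\big)
\prod_{a=1}^me^{\lambda_aY(s_a)^2/2}\Big].
\end{equation}
We use only the following properties of $g$.
\begin{itemize}
\item[(P1)] The function $g$ is even and entire, $g(0)=1$, and $|g(y)|\le e^{|y|^2}$.
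\item[(P2)] The coefficients in $\log g(y)=\sum_{j\ge1}g_jy^{2j}$ are computable in
polynomial time and satisfy $|g_j|\ge C^{-j}$.
\item[(P3)] On $\R$, the function $g$ is Lipschitz and bounded by $1$.
\end{itemize}
They hold for $\sin y/y$, for which $g_j=-j^{-1}\sum_{l\ge1}(\pi l)^{-2j}$. The functions
$\cosh y$ and $e^{y^2/2}$ also satisfy (P1).

Suppose that $g^{(1)},g^{(2)},\ldots$ satisfy (P1) and that each $Y_i$ is standard normal.
By convexity,
$$\E\exp\Big(\sum_i|c_i|^2Y_i^2\Big)\le(1-2\|\bc\|_2^2)^{-1/2}\qquad
\text{when }\|\bc\|_2^2<\tfrac12.$$
Thus $\E\prod_ig^{(i)}(c_iY_i)$ is analytic and bounded by $\sqrt2$ on the complex ball
$\|\bc\|_2\le\frac12$. By Cauchy's estimate, for $\|\bc\|_2\le\frac14$ it differs from its
Taylor polynomial of degree $2D$ by at most
\begin{equation}\label{eq:tail}
2\,(2\|\bc\|_2)^{2D}.
\end{equation}

\begin{lemma}\label{lem:match}
Let $\tilde g(y)$ be $\cosh y$ or $e^{y^2/2}$. For every $D$ there are complex numbers
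$\gamma_1,\ldots,\gamma_D$ of modulus at most $C$, computable in time polynomial in $D$ and
the number of bits, such that $\prod_lg(\gamma_ly)=\tilde g(y)+O(y^{2D+2})$.
\end{lemma}

\begin{proof}
Write $\log\tilde g=\sum_j\tilde g_jy^{2j}$. Then $|\tilde g_j|\le1$; for $\cosh$ this
follows from its product formula. We need $\sum_l\gamma_l^{2j}=\tilde g_j/g_j$ for
$j\le D$. Truncate the series $\exp(-\sum_j\tilde g_jx^j/(jg_j))$ after degree $D$, and
factor the result as $\prod_{l=1}^D(1-\gamma_l^2x)$. Taking logarithms gives the required
power sums. By (P2) the series is majorized by $1/(1-Cx)$, so its $j$th coefficient has
modulus at most $C^j$. Hence $|\gamma_l^2|\le2C$. Polynomial roots can be approximated in
polynomial time \cite{Pan}.
\end{proof}

\begin{lemma}\label{lem:Psi}
Let $m\le n^C$, and let $h\le2^{-n}$ be a power of two. For real $|\theta|\le h$ and
$|\lambda_a|\le h^2$, one can compute $\Psi(\theta,\lambda)$ within $h^{13n}$ from $14n+1$
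values of $Z$, each known within $h^{14n}$. These values involve $N=7n(n+m)$ variables,
located at the sites $z_i$ and $s_a$, and real arguments of norm at most $n^Ch$. The
remaining work is polynomial in $n$ and $\log(1/h)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:match} with $D=7n$, obtaining $\gamma_l$ for $\cosh y$ and $\gamma_l'$
for $e^{y^2/2}$. Place $D$ variables with parameters $\gamma_l\theta$ at each $z_i$, and
$D$ variables with parameters $\gamma_l'\sqrt{\lambda_a}$ at each $s_a$. The resulting
vector $\bc\in\mathbb C^N$ has norm at most $n^Ch$. The integrands of $Z(\bc)$ and $\Psi$
agree through degree $2D$ in $\theta$ and the $\sqrt{\lambda_a}$. Applying
Eq.~(\ref{eq:tail}) to both gives $|\Psi-Z(\bc)|\le(n^Ch)^{14n}$.

To remove the complex parameters, let
$f(\zeta)=Z(\operatorname{Re}\bc+\zeta\operatorname{Im}\bc)$, so that $Z(\bc)=f(\ii)$. By
Eq.~(\ref{eq:tail}), on $|\zeta|\le14n$ the function $f$ is within $(n^Ch)^{14n}$ of a
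polynomial of degree $14n$. Interpolate at $\zeta=0,1,\ldots,14n$ and evaluate at
$\zeta=\ii$. The Lagrange weights have total modulus $n^{O(n)}$. The error is therefore
$n^{O(n)}h^{14n}$, which is less than $h^{13n}$ because $h^n\le2^{-n^2}$.
\end{proof}

\subsection{Counting Cuts}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let a graph with $e$ edges be given. By adding or deleting isolated vertices, we may assume
that it has $n=2e$ vertices. Let $T$ be its adjacency matrix. Take the sites of
Proposition~\ref{prop:span}, and let $h$ be the largest power of two with
$h\le\min(\rho,2^{-n})$. For $\sigma\in\{\pm1\}^n$ write
$M[\sigma]=\sum_{i<j}M_{ij}\sigma_i\sigma_j$, and let $\E_\sigma$ denote the uniform
average.

{\it (i) The effective interaction.} Let $\Lambda=\mathrm{diag}(\lambda)$ with
$\|\lambda\|_2\le h^2$. Let $K_{zz},K_{zs},K_{sz},K_{ss}$ be the kernel matrices of the two
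sets of sites. The Gaussian weights in Eq.~(\ref{eq:Psi}) have total mass
$\det(I-K_{ss}\Lambda)^{-1/2}$. After normalization, they turn $(Y(z_i))_i$ into a centered
Gaussian vector with covariance
$$M(\lambda)=K_{zz}+K_{zs}\Lambda(I-K_{ss}\Lambda)^{-1}K_{sz}.$$
Since $\prod_i\cosh(\theta y_i)=\E_\sigma e^{\theta\sigma^Ty}$, it follows that
\begin{equation}\label{eq:ising}
\Psi(\theta,\lambda)=\det(I-K_{ss}\Lambda)^{-1/2}\,
e^{\theta^2\operatorname{tr}M(\lambda)/2}\;\E_\sigma e^{\theta^2M(\lambda)[\sigma]}.
\end{equation}

{\it (ii) Prescribing the interaction.} Identify matrices with their entries above the
diagonal. Then $M(\lambda)=K_{zz}+L\lambda+R(\lambda)$, where $R$ collects the terms of
order at least two. On the ball $\|\lambda\|_2\le h^2$, the map $R$ has Lipschitz constant
at most $n^Ch^2$. For $0\le t\le nh^4$, consider
$$\lambda\mapsto L^+\big(tT-R(\lambda)\big).$$
This map has Lipschitz constant at most $n^Ch\le\frac12$, and it sends $0$ to a vector of
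norm at most $n^2h^3\le h^2/2$. It therefore has a fixed point $\lambda(t)$ in the ball,
which iteration finds to any precision in polynomial time. At the fixed point,
$M(\lambda(t))[\sigma]=K_{zz}[\sigma]+tT[\sigma]$.

Take $\theta=\sqrt u$ with $0<u\le3nh^4$. The first two factors in Eq.~(\ref{eq:ising}) are
computable and close to $1$. So Lemma~\ref{lem:Psi} gives, within $h^{12n}$, the value of
$$F(u,t)=\E_\sigma e^{u(K_{zz}[\sigma]+tT[\sigma])}=\sum_{l\ge0}\frac{u^l}{l!}P_l(t),\qquad
P_l(t)=\E_\sigma\big(K_{zz}[\sigma]+tT[\sigma]\big)^l.$$

{\it (iii) Recovering the cuts.} We have $|P_l(t)|\le n^{2l}$, so the terms with $l\ge3n$
contribute $n^{O(n)}h^{12n}$. Interpolation at $u=h^4,2h^4,\ldots,3nh^4$ gives each
$h^{4l}P_l(t)/l!$ with $l<3n$ within $n^{O(n)}h^{12n}$. For $l\le n$ we thus know $P_l(t)$
within $n^{O(n)}h^{8n}$.

The polynomial $P_l$ has degree at most $l$, and its coefficient of $t^l$ is
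$\E_\sigma T[\sigma]^l$. The divided difference at $t=0,h^4,\ldots,lh^4$ gives this moment
within $n^{O(n)}h^{4n}<2^{-n-1}$. The moment is a multiple of $2^{-n}$, so rounding gives
it exactly. Finally, $T[\sigma]$ equals $e$ minus twice the size of the cut $\sigma$. It
takes values in a known set of $e+1$ integers, and a Vandermonde system recovers the number
of cuts of each size from the moments.

The reduction runs in polynomial time, which proves \#P-hardness. Its calls have
$p=\Theta(n\log(1/h))$, $p\ge n^2$, and $N=O(n^3\log n)\le p^2$. For a fractional
singularity, $p=O(n^2\log n)$. A running time of $2^{o(\sqrt{p/\log p})}$ would then count
maximum cuts in time $2^{o(e)}$, contrary to \#ETH.
\end{proof}

\subsection{A Hierarchical Ordering and the Upper Bound}
The sites may cluster on many scales, so we reorder them before applying
Proposition~\ref{prop:sweep}. Each kernel in the two families extends analytically to the
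discs $|\zeta-z|\le z/2$, $0<z\le1$, with a common bound $W\ge1$.

\begin{lemma}\label{lem:order}
There is an integer $R=O(\log^2N)$ and an ordering of the sites, computable in polynomial
time, with the following property. For every cut $j$ and every integer $v\ge1$, the block
$K_{\le j,>j}$ is entrywise within $2W2^{-v}$ of a matrix of rank at most $Rv$.
\end{lemma}

\begin{proof}
We divide the sites recursively. Sets of at most seven sites are leaves. For a set of
$m\ge8$ sites, let $q=\lceil m/4\rceil$. Take a shortest closed interval containing $q$ of
them, and let $w$ be its length. Each of the two adjacent open intervals of length $w$
contains at most $q-1$ of the sites, and so contains an empty open interval of length
$w/q$. Let $U$ consist of the sites between these two gaps, and let $V$ be the rest. List
$U$ before $V$, and divide each in turn. Since $q\le|U|\le3q-2$, both parts have at most
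$7m/8$ sites, and the tree has depth $O(\log N)$.

The set $U$ has diameter at most $3w$ and distance at least $w/N$ from $V$. Consider the
sites of $V$ to the right of $U$, and let $z^*$ be the leftmost one. The distances $z^*-z$,
$z\in U$, vary by a factor of at most $1+3N$. Hence $U$ splits into $O(\log N)$ groups such
that $z_0-z\le(z^*-z_0)/4$ within each group, where $z_0$ is its rightmost site. For
$z'\ge z^*$, expand $k(z'-z)$ about $z'-z_0$ in powers of $z_0-z$. The first $v$ terms give
a matrix of rank at most $v$, with error at most $2W2^{-v}$. The sites to the left are
handled in the same way. Thus $K_{U,V}$ has an approximation of rank $O(v\log N)$.

A pair of positions on opposite sides of the cut $j$ is either separated at a node that
contains both positions $j$ and $j+1$, or lies in a leaf that contains both. There are
$O(\log N)$ such nodes. So $K_{\le j,>j}$ is a disjoint union of $O(\log N)$ submatrices of
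blocks $K_{U,V}$ and at most one block of bounded size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use this ordering in Eq.~(\ref{eq:fi}). Put $v=\lceil\sqrt p+\log_2(8WN^2)\rceil$ and
$S=2Rv$. For $l>Rv$, Eq.~(\ref{eq:omega}) gives
$$\omega_l\le2N^2(2W2^{-v}+\delta)\le\max(2^{-\sqrt p},\epsilon).$$
At least $v$ of the factors in $\omega_1\cdots\omega_{S+1}$ obey this bound, and
$v\sqrt p\ge p+\log_2(2N)$. The product is therefore at most $\epsilon$.
Proposition~\ref{prop:sweep} applies with $S=O((\sqrt p+\log N)\log^2N)$.
\end{proof}

\section{Generalizations and Limitations}\label{sec:gen}
The instances above have clustered sites and very short intervals. For the following
parameters, neither feature is needed for \#P-hardness.

\begin{theorem}\label{thm:grid}
Let $k(z)=e^{-z^\alpha}$ with rational $\alpha\in(0,2]\setminus\{1\}$, or let $k$ be the
Mat\'ern kernel with rational $\nu$ and $2\nu\notin\mathbb Z$. Then $\TM(k)$ is \#P-hard
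when restricted to $z_j=j/N$ and $-a_j=b_j\in[\frac12,1]$.
\end{theorem}

\begin{proof}
For these kernels there are an integer $q$ and a function $f$, analytic at $0$, with
$k(z)=f(z^{1/q})$ for small $z\ge0$. Consider a value $Z(\bc)$ that Lemma~\ref{lem:Psi}
requires within $2^{-p}$. Its sites are $\eta y_i$ with integers
$0\le y_1\le\cdots\le y_N$. Here $N,p,y_N\le n^C$, $\eta\le2^{-n}$, and
$\sum_i|c_i|\le1$.

{\it (i) Moving the sites to a grid.} For $u,v\ge0$ let $z_i(u,v)=u^q(y_i+iv^q)$. For $i<j$
and small $u,v$, the corresponding kernel entry is
$$f\big(uv(j-i)^{1/q}\big)\ \text{ if }y_i=y_j,\qquad
f\big(u\,(y_j-y_i+(j-i)v^q)^{1/q}\big)\ \text{ otherwise}.$$
These functions are analytic and bounded by $2$ on a polydisc $|u|,|v|\le r_0=n^{-C}$,
where we also require $r_0(y_N+N)\le1$. The last expression in Eq.~(\ref{eq:Z}) therefore
defines an analytic function $\mathcal Z(u,v)$, bounded by $e$ on this polydisc. We need
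$\mathcal Z(\eta^{1/q},0)$.

Let $J=p+5$ and $B=\lceil8J/r_0\rceil$. On $|u|,|v|\le r_0/8$, the function $\mathcal Z$ is
within $8^{1-J}$ of a polynomial of degree less than $J$ in each variable. Interpolate on
$\{1/B,\ldots,J/B\}^2$. Both coordinates of the target lie in $[0,1/B]$, where the
one-dimensional Lagrange weights have total modulus at most $2^J$. Values known within
$8^{-J}$ thus give the target within $17\cdot2^{-J}\le2^{-p}$.

At each node, the $z_i(u,v)$ are distinct multiples of $1/N'$ in $(0,1]$, where
$N'=B^{2q}\le n^C$. Give the parameter $0$ to the unused grid points. We now need values
$Z(\bc')$ on the full grid, with $\bc'\in[0,1]^{N'}$, which we may take to be rational.

{\it (ii) Widening the intervals.} The function
$\mathcal W(\zeta)=Z(\mathbf1+\zeta(\bc'-\mathbf1))$ is entire, with
$|\mathcal W(\zeta)|\le\exp(N'^2(1+|\zeta|)^2/2)$. Its values at rational
$\zeta\in[0,\frac12]$ are instances of the restricted problem, and we need $\mathcal W(1)$.
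Cauchy's estimate on $|\zeta|=22$ shows that, on the unit disc, its Taylor polynomial of
degree $J'$ has error at most $e^{CN'^2}22^{-J'}$. For the nodes $l/(2J')$, $0\le l\le J'$,
the Lagrange weights at $1$ have total modulus at most $(4J')^{J'}/J'!\le11^{J'}$. It
suffices to take $J'=C(N'^2+p)$ and to request the values within $22^{-J'}$.
\end{proof}

The kernel can also be placed in the covariance matrix. Let $X_i=c_iY(z_i)+\varepsilon_i$
be noisy observations of the process, where the $\varepsilon_i$ are independent standard
normal variables.

\begin{theorem}\label{thm:cov}
Let $k$ be a Mat\'ern or powered exponential kernel. Given distinct rational sites and
rational $\bc\in(0,1]^N$, consider computing
$$\Pr\big(X\in[-1,1]^N\big),\qquad
X\sim\mathcal N\big(0,\,I+\mathrm{diag}(\bc)\,K\,\mathrm{diag}(\bc)\big),$$
with relative error $2^{-p}$. This takes polynomial time in Case I and is \#P-hard in Case
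II. If $k$ has a fractional singularity, time $2^{o(\sqrt{p/\log p})}$ is impossible under
\#ETH.
\end{theorem}

\begin{proof}
In Case I, apply Proposition~\ref{prop:sweep} with each $f_i$ the indicator of $[-1,1]$.
The off-diagonal ranks are as in Theorem~\ref{thm:easy}. Rounding the covariance entries by
$\delta$ changes the law by $O(N\delta)$ in total variation. The eigenvalues lie in
$[1,N+1]$, so the probability is at least $2^{-O(N\log N)}$, and polynomially many extra
bits give relative accuracy.

In Case II, put $\pi_0=\Pr(|\varepsilon_1|\le1)$ and
$g(y)=\Pr(|y+\varepsilon_1|\le1)/\pi_0$. The probability equals
$\pi_0^N\,\E\prod_ig(c_iY(z_i))$. The Appendix verifies (P1)--(P3) for this $g$, and the
proof of Theorem~\ref{thm:hard} uses nothing else about $g$.
\end{proof}

These results have several limitations. First, the lower bounds concern the dependence on
the number of digits. They do not exclude an $O(N)$ algorithm at a fixed accuracy, and we
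have not tried to make our algorithms linear in $N$ or practical. Second,
Theorem~\ref{thm:upper} controls the absolute error, which is weaker than the relative
error when $\bar\phi$ is very small. Third, we have not determined the optimal exponent for
the Gaussian kernel or for equispaced sites, and Theorem~\ref{thm:grid} omits integer $\nu$
and irrational parameters. Finally, we do not classify all covariance functions.
Theorem~\ref{thm:hard} does cover others, such as $(1+z^\alpha)^{-1}$ with rational
$\alpha\in(0,2)\setminus\{1\}$. But for $(1+z^2)^{-1}$, partial fractions show that $L$ has
rank at most $2n$ for distinct spin sites, and our method gives nothing.

\section{Conclusions}\label{sec:end}
Within the Mat\'ern and powered exponential families on the line, the fast high-precision
evaluation that \cite{Huang} demonstrated for the exponential model extends in polynomial
time to half-integer Mat\'ern smoothness. It extends no further unless every \#P function
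is computable in polynomial time. For the members with a fractional singularity, absolute
error $2^{-p}$ with $N\le p^2$ can be reached in time $2^{p^{1/2+o(1)}}$, and under \#ETH
the exponent $1/2$ cannot be lowered.

\section*{Appendix}
{\bf Spanning sites for the Gaussian kernel.} Let $\eta=2^{-n}$ and $y_i=2ni^2+i$. For
$i<j$, the sum $y_i+y_j$ determines $i+j$ and $i^2+j^2$, so these sums are distinct. Take
$z_i=\eta y_i$ and $s_a=\eta(a-1)$ for $1\le a\le m=\binom n2$. Then
$$k(|s_a-z_i|)\,k(|s_a-z_j|)=e^{-2s_a^2}\,e^{-z_i^2-z_j^2}\,w_{ij}^{\,a-1},\qquad
w_{ij}=e^{2\eta^2(y_i+y_j)}.$$
Up to diagonal factors with entries in $[e^{-2},1]$, the matrix $L$ is a square Vandermonde
matrix. Its nodes lie in $[1,2]$ and are at least $\eta^2$ apart. The entries of its
inverse are at most $(3/\eta^2)^m$, so $\rho=2^{-O(n^3)}$.

\medskip\noindent
{\bf Properties (P1)--(P3) for Theorem~\ref{thm:cov}.} Property (P3) holds because the
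normal density is bounded, even, and unimodal. Let $V$ be a standard normal variable
conditioned on $[-1,1]$. Then $g(y)=e^{-y^2/2}\,\E\cosh(yV)$, which gives (P1) and the
computability of the $g_j$. Integration by parts gives
$$x\int_0^1e^{-t^2/2}\cos(xt)\,dt=e^{-1/2}\sin x+\int_0^1te^{-t^2/2}\sin(xt)\,dt.$$
The function $te^{-t^2/2}$ increases on $[0,1]$. The right side is thus a locally uniform
limit of sums $\sum_{j=1}^m\beta_j\sin(jx/m)$ with $0<\beta_1\le\cdots\le\beta_m$.

We follow an argument of P\'olya \cite{Polya}. By the Enestr\"om--Kakeya theorem,
$P(w)=\sum_j\beta_jw^j$ has all its zeros in $|w|\le1$. Hence $|P(w)|>|P(1/w)|$ for
$|w|>1$, and the sine sums have only real zeros. By Hurwitz's theorem, so does
$\E\cos(xV)$. This function is even, nonconstant, and of exponential type. Hadamard's
theorem therefore gives a nonempty product
$$\E\cosh(yV)=\prod_l(1+y^2/x_l^2),\qquad 0<x_1\le x_2\le\cdots.$$
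For $j\ge2$ we obtain $|g_j|=j^{-1}\sum_lx_l^{-2j}\ge j^{-1}x_1^{-2j}$. Also
$g_1=(\E V^2-1)/2\ne0$. This proves (P2).

\end{document}
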